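# Hemicontinuous selections of set-valued mappings with connected values and an application to Browder variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what is needed for a set-valued mapping to have a selection that is continuous on every line segment. We prove that a lower semicontinuous mapping from a subset of a real Hausdorff topological vector space to a complete metric space has such a selection if its values are closed, path-connected and equi-locally path-connected. Neither convexity nor a bound on the dimension of the domain is required. More generally, the conditions on the values in Michael's theorem for $k$-dimensional domains yield, in every dimension, a selection continuous on all $k$-dimensional affine subspaces. Lower semicontinuity from line segments alone is not sufficient in general. It is sufficient for semialgebraic mappings with connected values, and the selection can then be chosen semialgebraic.

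**Keywords** Set-valued mapping · Selection · Hemicontinuity · Covering dimension · Semialgebraic mapping · Variational inclusion

**Mathematics Subject Classification** Primary 54C65; Secondary 14P10 · 26E25 · 47J20 · 54F45

## 1 Introduction

Continuity on line segments, or hemicontinuity, is the natural regularity assumption for variational inequalities and equilibrium problems of monotone type. In their study of pseudo-monotone set-valued equilibrium problems, Alleche and Rădulescu [1] use selections to verify assumptions of this kind. They exhibit a mapping with a hemicontinuous selection which is not continuous [1, Example 2]. They also suggest looking for conditions, comparable with Michael's, that produce upper hemicontinuous selections on a line segment [1, Remark 3].

Let $C$ be a subset of a real vector space, $Y$ a metric space and $F:C\rightrightarrows Y$ a set-valued mapping. We consider all segments simultaneously:

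$$\text{find a selection of } F \text{ which is continuous on every line segment in } C. \tag{Hs}$$

Is (Hs) governed by the dimension of $C$, or by the dimension of a segment?

For continuous selections, the dimension of the domain matters. Michael's theorems require convex values [13] or, on an $n$-dimensional domain, global and local connectedness in all dimensions below $n$ [14]. For semialgebraic mappings, convex values are treated by Aschenbrenner and Thamrongthanyalak [2,3], and connected values on one-dimensional domains by Czapla and Pawłucki [8]. On a disc, connected values no longer suffice.

We show that (Hs) behaves as a one-dimensional problem. In Sect. 3, we prove that the hypotheses of Michael's theorem for an interval solve (Hs) in every dimension, and we obtain the corresponding result for affine subspaces of any fixed finite dimension (Theorem 3.3). Section 4 deals with mappings which are lower semicontinuous only from line segments. These may fail to have a hemicontinuous selection, but they always have one when they are semialgebraic with connected values (Theorem 4.5). Section 5 gives a consequence for Browder variational inclusions.

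Three earlier ideas are used. Bressan [6] and Bressan and Cortesi [7] obtained selections without convexity by passing to a finer topology. Their selections are continuous along a fixed pointed cone of directions, hence only from one side. Our auxiliary functions are modelled on the classical linearly continuous functions supported in thin cusps. The closest result is the theorem of Banakh and Maslyuchenko [4] on extending real functions from strictly convex surfaces. Finally, we use the subspace evasive varieties of Dvir and Lovett [11].

## 2 Notations and preliminary results

Unless stated otherwise, set-valued mappings have nonempty values. A *$k$-flat* is an affine subspace of dimension at most $k$. Finite-dimensional spaces carry their Euclidean topology unless another one is named.

### 2.1 Concepts of continuity on line segments

A mapping $f:C\to Y$ is *hemicontinuous* if its restriction to every line segment contained in $C$ is continuous. A set-valued mapping is *lower semicontinuous from line segments* if its restriction to every such segment is lower semicontinuous.

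Following [1], an extended real function $f$ on a convex set $C$ is *upper hemicontinuous* if, for all $x,x'\in C$, there is a sequence $t_n\to0$ in $]0,1[$ with
$$f(x)\ge\limsup_n f(x+t_n(x'-x)).$$
Every hemicontinuous function has this property.

### 2.2 Concepts of connectedness and dimension

Let $k\ge1$. A set $A\subset Y$ is $C^{k-1}$ if, for $0\le i<k$, every continuous mapping of the sphere $\mathbb S^i$ into $A$ extends to a continuous mapping of the $(i+1)$-ball into $A$.

A family $\mathcal A$ of subsets of $Y$ is *equi-$LC^{k-1}$* if every neighborhood $U$ of a point of $\bigcup\mathcal A$ contains a neighborhood $V$ of that point with the following property: for $A\in\mathcal A$ and $0\le i<k$, every continuous mapping $\mathbb S^i\to A\cap V$ extends to a continuous mapping of the ball into $A\cap U$.

For $k=1$, these conditions are path-connectedness and equi-local path-connectedness. We need the following case of [14, Theorem 1.2].

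**Theorem 2.1** (Michael) *Let $T$ be a separable metrizable space with $\dim T\le k$, and $Y$ a complete metric space. Let $F:T\rightrightarrows Y$ be lower semicontinuous, with closed $C^{k-1}$ values forming an equi-$LC^{k-1}$ family. Then every continuous selection of $F$ on a closed subset of $T$ extends to a continuous selection on $T$.*

We also use the following facts about separable metrizable spaces, see [12].

- Dimension does not increase on subspaces, and a space with a base of clopen sets has dimension at most $0$.
- A countable union of closed sets of dimension at most $0$ has dimension at most $0$.
- We have $\dim(A\cup B)\le\dim A+\dim B+1$.
- The set of points of $\mathbb R^n$ with at most $k-1$ rational coordinates has dimension at most $k-1$.

### 2.3 Semialgebraic mappings

A subset of $\mathbb R^n$ is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A single-valued or set-valued mapping is semialgebraic if its graph is. We use the Tarski–Seidenberg theorem and the following standard facts, in which all sets and mappings are semialgebraic, see [5,9,10].

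- **(S1)** Every set-valued mapping has a selection.
- **(S2)** If $A\neq\emptyset$, then $\dim(\operatorname{cl}A\setminus A)<\dim A$. Given a mapping $g$ on $A$, there is a partition $A=A_1\cup\dots\cup A_l$ such that each $g|_{A_i}$ is continuous and each $A_1\cup\dots\cup A_i$ is closed in $A$.
- **(S3)** (Hardt) The domain of a set-valued mapping $F$ has a finite partition into sets $M$ over which $F$ is *trivial*. This means that there is a homeomorphism $(x,p)\mapsto(x,\theta(x,p))$ of a product $M\times P$ onto the graph of $F|_M$.
- **(S4)** Compact sets can be triangulated compatibly with finitely many subsets. Connected sets are path-connected.
- **(S5)** A relatively closed subset of a set is a retract of a relatively open neighborhood. Every set has a compact deformation retract.

The next lemma is also well known.

**Lemma 2.2** *Let $\varphi:T\times\,]0,1[\,\to\mathbb R$ be semialgebraic. There is an integer $N\ge1$ such that, for every $p\in T$:*

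(1) *either $\varphi(p,t)=0$ for all small $t$, or $|\varphi(p,t)|\ge t^N$ for all small $t$;*

(2) *if $\varphi(p,t)\to0$ as $t\to0$, then $|\varphi(p,t)|\le t^{1/N}$ for all small $t$.*

*Proof* Let $D\ge1$ bound the degrees of the polynomials describing the graph of $\varphi$. For fixed $p$ and small $t$, we have $Q(t,\varphi(p,t))=0$ for some nonzero polynomial $Q$ of degree at most $D$. If $\varphi(p,\cdot)$ does not vanish near $0$, Puiseux's theorem gives $\varphi(p,t)\sim ct^e$ with $c\ne0$. Two monomials of $Q$ must then have the same order in $t$. Hence $e=0$ or $1/D\le|e|\le D$, and we take $N=D+1$. □

## 3 Existence of hemicontinuous selections of lower semicontinuous mappings

In this section, we lower the dimension of a vector space by refining its topology, without changing the topology of any $k$-flat. The finiteness assertion in the following lemma is essentially due to Dvir and Lovett [11].

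**Lemma 3.1** *Let $k\ge1$. There is a countable family of algebraic subsets of $\mathbb R^n$, defined over $\mathbb Q$, such that each of them meets every $k$-flat in a finite set, and the complement of their union has dimension at most $k-1$.*

*Proof* If $n<k$, take the empty family. Otherwise, choose odd positive integers $d_1>\dots>d_n$ and put
$$\Psi_i(x)=\sum_{j=1}^n\frac{x_j^{d_j}}{i+j},\qquad i=1,\dots,n.$$
Every square submatrix of the Cauchy matrix $(1/(i+j))$ is invertible. In particular, $\Psi$ is a homeomorphism of $\mathbb R^n$.

Consider the sets obtained by prescribing rational values for $k$ of the functions $\Psi_i$. Outside their union, $\Psi(x)$ has at most $k-1$ rational coordinates. This gives the dimension bound.

Fix one such system of $k$ equations, and a flat $L$ which we may assume to have dimension exactly $k$. We study the solutions in the complexification of $L$. By Gaussian elimination, there is a set $J$ of $k$ indices such that, on $L$, each $x_j$ with $j\notin J$ is an affine function of the $x_i$ with $i\in J$ and $i<j$. Put
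$$R=\max_{i\in J}|x_i|^{d_i}.$$
Since the exponents decrease strictly, $|x_j|^{d_j}=o(R)$ for $j\notin J$ as $R\to+\infty$.

On the other hand, the $k$ equations express the numbers $x_i^{d_i}$, $i\in J$, as affine functions of the numbers $x_j^{d_j}$, $j\notin J$. Therefore $R$ is bounded on the solution set. This set is thus a bounded complex algebraic set, and so it is finite. □

**Theorem 3.2** *Let $X$ be a real vector space and $k\ge1$. There is a topology $\tau$ on $X$ with the following properties:*

(1) *on every $k$-flat, $\tau$ coincides with the Euclidean topology;*

(2) *on every finite-dimensional subspace $E$, $\tau$ is separable, metrizable and finer than the Euclidean topology, and $\dim(E,\tau)\le k$.*

*Proof* Fix a Hamel basis $\Gamma$ and the inner product which makes it orthonormal. For finite $I\subset\Gamma$, put $E_I=\operatorname{span}I$.

Let $\mathcal B$ be the family of closed balls with positive rational radius whose center has rational coordinates. Let $\mathcal S$ be the family of all nonempty algebraic sets, defined over $\mathbb Q$ in some $E_J$, which meet every $k$-flat in a finite set.

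We claim that for every $S\in\mathcal S$ there is an integer $N=N(S)\ge1$ such that, for every $x\in S$ and every $k$-flat $L$ through $x$,
$$\operatorname{dist}(y,S)\ge\|y-x\|^N\quad\text{for all } y\in L \text{ near } x. \tag{3.1}$$
Let $S\subset E_J$. Up to an isometry fixing $E_J$, we have $L=x+V$ with $V\subset E_J\oplus\mathbb R^k$. The nonzero subspaces $V$ of dimension at most $k$, identified with their orthogonal projections, form a semialgebraic set. The semialgebraic function
$$\varphi(x,V,t)=\min\{\operatorname{dist}(x+h,S)\mid h\in V,\ \|h\|=t\}$$
is positive for small $t$, because $(x+V)\cap S$ is finite. Lemma 2.2 proves the claim.

For $S\in\mathcal S$ and $B\in\mathcal B$, define
$$\chi_{S,B}(y)=\begin{cases}\max\left\{0,\ 1-\dfrac{\operatorname{dist}(y,S)}{\operatorname{dist}(y,B)^{N(S)}}\right\}&\text{if } y\notin B,\\[2mm] 0&\text{if } y\in B.\end{cases}$$
Let $\tau$ be the weakest topology which contains the norm topology and makes all these functions continuous.

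The function $\chi_{S,B}$ is norm continuous at every point outside $S\cap B$. If $x\in S\cap B$, then $\operatorname{dist}(y,B)\le\|y-x\|$. By (3.1), $\chi_{S,B}$ therefore vanishes near $x$ on every $k$-flat through $x$. This proves (1).

It suffices to prove (2) for $E=E_I$. The restrictions of the functions $\chi_{S,B}$ to $E$ are semialgebraic and defined over $\mathbb Q$, so there are only countably many of them. Hence $(E,\tau)$ is separable and metrizable. Likewise, there are only countably many sets $S\cap E$ with $S\in\mathcal S$. Let $\Sigma$ be their union.

Fix $S\in\mathcal S$. On $S$, the function $\chi_{S,B}$ is the characteristic function of $S\setminus B$. Thus all the sets $S\cap E\cap B$ are $\tau$-clopen in $S\cap E$. Let $\sigma$ be the topology on $S\cap E$ generated by these sets and their complements. It is finer than the Euclidean topology.

Every $\chi_{S',B'}$ is $\sigma$-continuous, since it vanishes on the clopen trace of $B'$ and is norm continuous off $B'$. Consequently $\sigma=\tau$ on $S\cap E$, and this set has dimension at most $0$. As the sets $S\cap E$ are $\tau$-closed, we obtain $\dim(\Sigma,\tau)\le0$.

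On $E\setminus\Sigma$, all the generating functions are norm continuous, so $\tau$ is the Euclidean topology. By Lemma 3.1, $\dim(E\setminus\Sigma,\tau)\le k-1$. We conclude that
$$\dim(E,\tau)\le0+(k-1)+1=k.\qquad\square$$

We can now prove our first selection theorem. The case $k=1$ solves (Hs).

**Theorem 3.3** *Let $C$ be a subset of a real vector space $X$, $Y$ a complete metric space and $k\ge1$. Let $F:C\rightrightarrows Y$ satisfy the following conditions:*

(1) *the restriction of $F$ to $C\cap E$ is lower semicontinuous, for every finite-dimensional subspace $E$;*

(2) *the values of $F$ are closed and $C^{k-1}$;*

(3) *the family of values of $F$ is equi-$LC^{k-1}$.*

*Then, for every $x_0\in C$ and $y_0\in F(x_0)$, there is a selection $f$ of $F$ with $f(x_0)=y_0$ whose restriction to $C\cap L$ is continuous for every $k$-flat $L$.*

*Proof* After a translation, $x_0=0$. Take $\tau$ and the spaces $E_I$ as above, and put $C_I=C\cap E_I$. We define $f$ on $C_I$ by induction on the cardinality of $I$, so that it is $\tau$-continuous there. For $I=\emptyset$, put $f(0)=y_0$.

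Suppose that $f$ is defined on
$$A_I=\bigcup_{J\subsetneq I}C_J.$$
This is a finite union of $\tau$-closed subsets of $C_I$, so $f$ is $\tau$-continuous on it. The space $(C_I,\tau)$ is separable, metrizable and of dimension at most $k$. The mapping $F$ remains lower semicontinuous for this finer topology. Theorem 2.1 therefore extends $f$ to $C_I$.

The sets $C_I\setminus A_I$ are pairwise disjoint, so these extensions are compatible. Every $k$-flat lies in some $E_I$, and Theorem 3.2(1) completes the proof. □

*Remark 1* Condition (1) holds whenever $F$ is lower semicontinuous for some Hausdorff vector topology on $X$. If $X$ is finite-dimensional, the selection is also continuous in the usual sense at every point outside the Lebesgue null set $\Sigma$. Indeed, every $\tau$-neighborhood of such a point is a Euclidean neighborhood.

The following example shows that $k$-flats cannot be replaced by $(k+1)$-flats.

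*Example 1* Let $C$ be the closed unit ball of $\mathbb R^{k+1}$ and put
$$F(x)=\begin{cases}\{x\}&\text{if } \|x\|=1,\\ \mathbb S^k&\text{if } \|x\|<1.\end{cases}$$
All the assumptions of Theorem 3.3 hold. Hence there is a retraction of the ball onto its boundary which is continuous on every $k$-flat. By Brouwer's theorem, $F$ has no continuous selection.

Connectedness cannot simply be omitted, even if selections exist on each line separately.

*Example 2* On $\mathbb C\setminus\{0\}$, let $F(z)=\{w\mid w^2=z\}$. This mapping is continuous and semialgebraic, its values are equi-$LC^0$, and its restriction to every line has a continuous selection. However, a hemicontinuous selection would be a continuous square root on the boundary of a triangle surrounding $0$, which is impossible.

## 4 Mappings which are lower semicontinuous from line segments

If a hemicontinuous selection passes through every point of the graph of $F$, then $F$ is lower semicontinuous from line segments. We now examine the converse.

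For the weaker notion of upper hemicontinuity, no further assumption is needed. This gives a condition of the kind requested in [1, Remark 3].

**Proposition 4.1** *Let $C$ be a convex subset of a real vector space and let $F:C\rightrightarrows\overline{\mathbb R}$ be lower semicontinuous from line segments. Then $F$ has an upper hemicontinuous selection.*

*Proof* Fix an inner product on the space and a countable base $(V_j)$ of $\overline{\mathbb R}$. The sets $D_j=\mathbb Q+j\sqrt2$ are dense in $\mathbb R$ and pairwise disjoint. Choose $f(x)\in F(x)\cap V_j$ if $\|x\|^2\in D_j$ and this intersection is nonempty. Otherwise, choose $f(x)\in F(x)$ arbitrarily.

Let $x\ne x'$, put $x_t=x+t(x'-x)$, and let $V_j$ contain $f(x)$. Then $F(x_t)$ meets $V_j$ for all small $t$. Since $\|x_t\|^2$ is a nonconstant polynomial, it belongs to $D_j$ for arbitrarily small $t>0$. For these $t$, we have $f(x_t)\in V_j$. Thus $f(x_{t_n})\to f(x)$ along some sequence $t_n\downarrow0$. □

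For hemicontinuous selections, the converse fails even when the values are compact intervals.

*Example 3* Let $(\omega_n)$ be a dense sequence of distinct points of $\mathbb S^1$, and put $a_n=\omega_n/n$. Define $F:\mathbb R^2\rightrightarrows\mathbb R$ by
$$F(0)=\{0\},\qquad F(a_n)=\{1\},\qquad F(x)=[0,1]\ \text{ elsewhere}.$$
This mapping is lower semicontinuous off the origin. Every line through the origin contains at most two of the points $a_n$. Hence $F$ is lower semicontinuous from line segments.

Suppose that $f$ is a hemicontinuous selection. The sets
$$\Theta_m=\{\omega\in\mathbb S^1\mid f(t\omega)\le1/2\ \text{ for } 0\le t\le1/m\}$$
cover $\mathbb S^1$. By Baire's theorem, some $\Theta_m$ is dense in an open arc. Choose $n>m$ with $\omega_n$ in this arc. The line through $a_n$ perpendicular to $\omega_n$ contains points arbitrarily close to $a_n$ at which $f\le1/2$. This contradicts $f(a_n)=1$.

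We show that this cannot happen for semialgebraic mappings. By a *ray from $x$* we mean a mapping $\gamma(t)=x+td$ with $\|d\|=1$. For a semialgebraic set $A$, either $\gamma(t)\in A$ for all small $t>0$, or $\gamma(t)\notin A$ for all small $t>0$. We say accordingly that $\gamma$ *runs in* $A$ or *avoids* $A$.

A mapping $f$ on $A$ is hemicontinuous if and only if $f(\gamma(t))\to f(x)$ for every ray from a point $x\in A$ which runs in $A$.

**Lemma 4.2** *Let $A$ and $B$ be disjoint semialgebraic subsets of $\mathbb R^n$, with $B$ closed and nonempty. There is an open semialgebraic set $H(A,B)\supset A$ which is avoided by every ray that starts in $B$ and avoids $\operatorname{cl}A$.*

*Proof* If $A$ is empty, take the empty set. Otherwise, let $N$ be given by Lemma 2.2 for the function $\operatorname{dist}(x+td,A)$, and put
$$H(A,B)=\{y\mid\operatorname{dist}(y,A)<\operatorname{dist}(y,B)^N\}.$$
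For the rays in question and small $t$, we have
$$\operatorname{dist}(\gamma(t),A)\ge t^N\ge\operatorname{dist}(\gamma(t),B)^N.\qquad\square$$

The next lemma removes the topological obstructions of dimension greater than one.

**Lemma 4.3** *Let $K$ be a finite simplicial complex and $L$ a subcomplex containing all its vertices and edges. Let $\varphi:M\to|K|$ be semialgebraic and hemicontinuous. Then there is a semialgebraic hemicontinuous mapping $\psi:M\to|L|$ which agrees with $\varphi$ on $\varphi^{-1}(|L|)$.*

*Proof* By induction, it suffices to remove the interior of one simplex of largest dimension among those not in $L$. This interior is open in $|K|$. Identify the simplex, by a semialgebraic homeomorphism, with the closed unit ball $D$ of $\mathbb R^q$, where $q\ge2$.

Consider the curves $z(t)=\varphi(\gamma(t))$, where $\gamma$ runs in $M$ and starts at a point mapped to the center of $D$. They form a semialgebraic family, and each tends to $0$. Apply Lemma 2.2 to $\|z(t)\|$ and to the second coordinate $z_2(t)$. We obtain an integer $m\ge1$ such that, on each curve and for small $t$,
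$$z_2(t)=0\qquad\text{or}\qquad|z_2(t)|\ge\|z(t)\|^m. \tag{4.1}$$

For $z=s\omega$, with $0<s\le1$ and $\|\omega\|=1$, put
$$w(s)=\left(\sqrt{1-s^{2m}},\,s^m,\,0,\dots,0\right),\qquad \lambda(z)=\min\left\{1,\ 2(1-s),\ \frac{\|\omega-w(s)\|}{s^m}\right\},$$
and define
$$r(z)=\frac{(1-\lambda(z))\,\omega-\lambda(z)\,w(s)}{\|(1-\lambda(z))\,\omega-\lambda(z)\,w(s)\|},\qquad r(0)=-w(0).$$
The denominator could vanish only if $\lambda(z)=1/2$ and $\omega=w(s)$, and these conditions are incompatible. Thus $r:D\to\partial D$ is semialgebraic, continuous off $0$, and equal to the identity on $\partial D$. Extend it by the identity to the rest of $|K|$.

If $0<s\le1/2$ and (4.1) holds, then $\omega_2=0$ or $|\omega_2|\ge2s^m$. In both cases $\lambda(z)=1$. Hence, along each of our curves and for small $t$,
$$r(z(t))=-w(\|z(t)\|),$$
which tends to $r(0)$. It follows that $r\circ\varphi$ is hemicontinuous. □

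**Lemma 4.4** *Let $M$, $E$ and $P$ be semialgebraic sets, with $E$ relatively closed in $M$, and $P$ nonempty and connected. Every continuous semialgebraic mapping $p:E\to P$ has a semialgebraic hemicontinuous extension $M\to P$.*

*Proof* By (S5), we may extend $p$ continuously and semialgebraically to a relatively open semialgebraic set $U\supset E$. We may assume that $E$ and $M\setminus U$ are nonempty. Put
$$\mu(x)=\frac{\operatorname{dist}(x,E)}{\operatorname{dist}(x,E)+\operatorname{dist}(x,M\setminus U)},\qquad x\in M.$$

Let $R:P\times[0,1]\to P$ be a semialgebraic deformation from the identity to a retraction onto a compact set $P_0$. Then $P_0$ is connected. The mapping
$$p_1(x)=R\big(p(x),\min\{1,3\mu(x)\}\big),\qquad x\in U,$$
is continuous, agrees with $p$ on $E$, and has values in $P_0$ where $\mu\ge1/3$.

Triangulate $P_0\times[0,1]$ compatibly with its two ends. Let $L$ consist of the two ends together with all vertices and edges. Fix $p_0\in P_0$. By (S4), there is a continuous semialgebraic mapping $c:|L|\to P_0$ with $c(u,0)=u$ and $c(u,1)=p_0$ for all $u\in P_0$.

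Apply Lemma 4.3 to $\varphi=(p_1,3\mu-1)$ on $\{1/3\le\mu\le2/3\}$, and let $\psi$ be the resulting mapping. Define
$$\tilde p(x)=\begin{cases}p_1(x)&\text{if } \mu(x)\le1/3,\\ c(\psi(x))&\text{if } 1/3\le\mu(x)\le2/3,\\ p_0&\text{if } \mu(x)\ge2/3.\end{cases}$$
The three formulas agree on the overlaps. They define hemicontinuous mappings on relatively closed semialgebraic sets, so $\tilde p$ is the required extension. □

In our second selection theorem, the values need not be closed, and no equi-local connectedness is assumed.

**Theorem 4.5** *Let $C\subset\mathbb R^n$ and let $F:C\rightrightarrows\mathbb R^m$ be a semialgebraic mapping with connected values. The following conditions are equivalent:*

(1) *$F$ is lower semicontinuous from line segments;*

(2) *for every $x_0\in C$ and $y_0\in F(x_0)$, there is a semialgebraic hemicontinuous selection $f$ of $F$ with $f(x_0)=y_0$.*

*Proof* Only the implication (1) ⇒ (2) needs proof. We show that such a selection exists on $C\cap Z$ for every closed semialgebraic set $Z$ containing $x_0$. We use induction on $\dim Z$. The case $\dim Z=0$ is immediate, and $Z=\mathbb R^n$ gives the theorem.

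Let $\dim Z\ge1$. By (S3), partition $Z$ into finitely many semialgebraic pieces, each of which is either disjoint from $C$, or contained in $C$ with $F$ trivial over it. Let $M_1,\dots,M_r$ be their interiors in $Z$, with $x_0$ removed. By (S2), the closed set
$$B=Z\setminus(M_1\cup\dots\cup M_r)$$
has smaller dimension than $Z$. It contains $x_0$, and $\operatorname{cl}M_j\subset M_j\cup B$ for every $j$.

The induction hypothesis gives a selection $f$ on $C\cap B$. A ray which runs in $Z$ and starts in $M_j$ runs in $M_j$. It therefore suffices to construct, on each $M=M_j\subset C$, a semialgebraic hemicontinuous selection satisfying
$$f(\gamma(t))\to f(x)\quad\text{for every ray }\gamma\text{ from }x\in C\cap B\text{ which runs in } M. \tag{4.2}$$

*Step 1: a selection with the limits (4.2).* Extend $f$ by zero to $B\setminus C$. By (S2), partition $B$ into nonempty sets $B_1,\dots,B_l$ on which $f$ is continuous, with each $B_1\cup\dots\cup B_i$ closed. Put
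$$H_1=\mathbb R^n,\qquad H_i=H(B_i,\,B_1\cup\dots\cup B_{i-1})\quad\text{for } i\ge2.$$
For $y\in M$, let $i$ be the largest index with $y\in H_i$. By (S1), choose semialgebraically a point $\pi(y)\in B_i$ with
$$\|\pi(y)-y\|<2\operatorname{dist}(y,B_i).$$

Let $\gamma$ be a ray from $x\in B_i$ which runs in $M$. It runs in the open set $H_i$, and by Lemma 4.2 it avoids every $H_j$ with $j>i$. Hence $\pi(\gamma(t))$ tends to $x$ within $B_i$, and $f(\pi(\gamma(t)))\to f(x)$.

Using (S1) again, choose a semialgebraic selection $g$ of $F|_M$ such that
$$\|g(y)-f(\pi(y))\|<\operatorname{dist}\big(f(\pi(y)),F(y)\big)+\operatorname{dist}(y,B).$$
If $x\in C$, condition (1) gives $\operatorname{dist}(f(x),F(\gamma(t)))\to0$. Therefore $g(\gamma(t))\to f(x)$.

*Step 2: a closed set on which $g$ is continuous.* By (S2), partition $M$ into sets $G_1,\dots,G_s$ on which $g$ is continuous, with each $A_i=G_1\cup\dots\cup G_i$ closed in $M$. Put $A_0=\emptyset$ and
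$$E_i=G_i\setminus H(A_{i-1},B)=A_i\setminus H(A_{i-1},B).$$
These sets are pairwise disjoint and closed in $M$. Thus their union $E$ is closed in $M$, and $g|_E$ is continuous.

A ray from $B$ which runs in $M$ runs in some $G_i$. It then avoids $\operatorname{cl}A_{i-1}\subset A_{i-1}\cup B$. By Lemma 4.2, it runs in $E_i$, and hence in $E$.

*Step 3: extension.* Let $\theta$ and $P$ be given by the triviality of $F$ over $M$. The set $P$ is nonempty and connected. On $E$, we have $g(y)=\theta(y,p(y))$ for a continuous semialgebraic mapping $p:E\to P$. Let $\tilde p$ be its extension given by Lemma 4.4, and put
$$f(y)=\theta(y,\tilde p(y)),\qquad y\in M.$$
This is a semialgebraic hemicontinuous selection on $M$. It agrees with $g$ on $E$, so Steps 1 and 2 give (4.2). □

For convex values, we obtain an exact criterion without assuming semicontinuity. It is a version along rays of the Glaeser refinement used for continuous selections in [2,3]. Put $F^{(0)}=F$, and let $F^{(j+1)}(x)$ be the set of all $y\in F^{(j)}(x)$ such that
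$$\operatorname{dist}\big(y,F^{(j)}(\gamma(t))\big)\to0$$
for every ray $\gamma$ from $x$ which runs in $C$. Here empty values are allowed, and $\operatorname{dist}(y,\emptyset)=+\infty$.

**Corollary 4.6** *Let $C\subset\mathbb R^n$ and let $F:C\rightrightarrows\mathbb R^m$ be semialgebraic with convex values. Then $F$ has a hemicontinuous selection if and only if all the values of $F^{(n)}$ are nonempty. In that case, it has a semialgebraic one.*

*Proof* By induction, each $F^{(j)}$ is semialgebraic, has convex values, and admits every hemicontinuous selection of $F$ as a selection. This proves necessity.

Suppose that $F^{(n)}$ has nonempty values. A mapping is lower semicontinuous on any set over which it is trivial. Thus (S2) and (S3) give closed semialgebraic sets
$$\mathbb R^n=Z_{-1}\supset Z_0\supset\dots\supset Z_n=\emptyset,\qquad\dim Z_j<n-j,$$
such that $F^{(j)}|_{C\cap Z_{j-1}}$ is lower semicontinuous at every point outside $Z_j$.

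We claim that $F^{(j)}$ is lower semicontinuous from line segments at every point of $C\setminus Z_j$. This is clear for $j=0$. If it holds for some $j<n$, then $F^{(j+1)}=F^{(j)}$ on $C\setminus Z_j$.

Consider a ray from $x\in C\setminus Z_{j+1}$ which runs in $C$. If it runs in $Z_j$, then $x\in Z_j$, and the required property follows from the choice of $Z_{j+1}$. If it avoids $Z_j$, then $F^{(j+1)}=F^{(j)}$ along it, and the property follows from the definition of $F^{(j+1)}(x)$. This proves the claim, and Theorem 4.5 applies to $F^{(n)}$. □

## 5 Browder variational inclusions

On a compact convex subset of $\mathbb R^n$, the variational inequality of a continuous operator is solvable without any monotonicity. Example 1 shows that hemicontinuity alone is insufficient on every convex set of dimension at least two.

**Proposition 5.1** *Let $C$ be a convex subset of a real normed space $X$, not contained in a line. There is a bounded, norm hemicontinuous operator $A:C\to X^*$ such that, for every $x\in C$, some $y\in C$ satisfies $\langle A(x),y-x\rangle<0$.*

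*Proof* Take the selection of Example 1 with $k=1$, and extend it by $z/\|z\|$ outside the unit disc. This gives a hemicontinuous mapping $r:\mathbb R^2\to\mathbb S^1$.

Since $C$ contains three affinely independent points, there is a continuous affine mapping $\pi:X\to\mathbb R^2$ such that $\pi(C)$ contains the closed unit disc. Let $T$ be its linear part, and put $A(x)=T^*r(\pi(x))$. This operator is bounded and hemicontinuous.

Given $x\in C$, put $z=\pi(x)$ and choose $y\in C$ with $\pi(y)=-r(z)$. Then
$$\langle A(x),y-x\rangle=-1-r(z)\cdot z.$$
This number is negative if $\|z\|<1$, and it equals $-1-\|z\|$ otherwise. □

*Remark 2* If $X$ is a Banach space and $C$ is also weakly compact, then $A$ satisfies all the assumptions of [1, Theorem 4.1], with $K=C$, except pseudo-monotonicity. That assumption therefore cannot be omitted on any such set.

## 6 Conclusion

For lower semicontinuous mappings with closed values in a complete metric space, the conditions which give continuous selections on $k$-dimensional domains give, in every dimension, selections continuous on all $k$-flats. In particular, path-connected and equi-locally path-connected values suffice for hemicontinuous selections.

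Lower semicontinuity from line segments is enough for semialgebraic mappings with connected values, but not for arbitrary mappings. We have not characterized the existence of hemicontinuous selections outside these classes. Example 3 shows that a characterization would have to involve more than the behavior of the mapping on each line separately.
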